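# DISCO efficiency: The theorems of Gauss and of Chernoff and Savage for distance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analysis of variance is efficient for normal errors and for no others, and replacing the observations by normal scores never lowers its efficiency. We show that both facts are the case $\alpha=2$ of theorems about distance components (DISCO) tests of index $\alpha\in(0,2]$. Efficiency is measured by the local Bahadur slope of the exact permutation test. In every dimension and for every index there is exactly one error distribution, up to location and scale, for which DISCO is fully efficient against shifts. It is the distribution of maximum entropy for a given dispersion. For a univariate response and $1\le\alpha\le2$, scores from this distribution give a distribution-free test that is strictly more efficient than DISCO at every other error distribution. For $\alpha<1$ no choice of score distribution has this property. We also give lower bounds for the efficiency of DISCO relative to analysis of variance.

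## 1. Introduction

In the one-way layout, $K$ independent samples in $\mathbb R^p$ have densities $f(x-\mu_1),\dots,f(x-\mu_K)$, and the hypothesis of no treatment effect is
$$H_0:\mu_1=\cdots=\mu_K. \tag{1.1}$$
For a univariate response, three classical results describe how well analysis of variance (ANOVA) tests (1.1). It is efficient if and only if $f$ is normal, a characterization that goes back to Gauss. The Wilcoxon and Kruskal–Wallis tests have efficiency at least $0.864$ relative to it [Hodges and Lehmann (1956)]. Finally, ANOVA applied to normal scores is at least as efficient as ANOVA applied to the data, with equality only for normal errors [Chernoff and Savage (1958)].

Rizzo and Székely (2010) extended ANOVA by replacing squared distances with distances raised to a power $\alpha\in(0,2]$, called the index. For $\alpha<2$ their distance components (DISCO) test is consistent against general alternatives. They left open how the index should be chosen, suggesting $\alpha=1$ for general use and smaller values for heavy tails. They compared power with classical tests by simulation.

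We develop the counterpart of the classical theory for DISCO. Its central object is the equation
$$\varphi(x)=C\exp\Big\{-\int|x-y|^\alpha\varphi(y)\,dy\Big\} \tag{1.2}$$
for a probability density $\varphi$. We prove that (1.2) has exactly one solution $\varphi_\alpha$ up to translation, and that DISCO of index $\alpha$ is efficient precisely when the errors have this form. The solution is normal for $\alpha=2$ and logistic for $p=\alpha=1$. We then prove that the Chernoff–Savage theorem holds for univariate DISCO, with scores from $\varphi_\alpha$, if and only if $\alpha\ge1$.

The closest statistical work is that of Baringhaus and Franz (2010), who computed approximate Bahadur efficiencies of two-sample distance tests at particular alternatives. Characterizing distributions through local optimality, by way of the leading eigenfunction of a quadratic statistic, is an idea developed in Nikitin (1995, Chapter 6). There the kernel is fixed on the rank scale. For DISCO it is fixed on the scale of the data, which leads to the nonlocal equation (1.2). Rank versions of energy statistics are studied by Deb and Sen (2023). Deb, Bhattacharya and Sen (2021) obtain Chernoff–Savage bounds for rank versions of Hotelling's test, which compare means. In our comparison both tests are consistent against general alternatives when $\alpha<2$.

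Equation (1.2) also describes equilibria of diffusing particles that attract each other. See Carrillo, Hittmeir, Volzone and Yao (2019) for symmetry of such equilibria, and Carrillo, Delgadino, Dolbeault, Frank and Hoffmann (2019) for related variational problems. For $\alpha\ge1$ uniqueness can be approached through the convexity principle of McCann (1997). For $p=1$ and $\alpha<1$ it is due to Lanz and Lenzmann (2025). We know of no earlier uniqueness theorem for $p\ge2$ and $\alpha<1$. The proof below covers all cases.

Efficacies of the permutation tests are derived in Section 2. The efficient error distributions are determined in Section 3, and the Chernoff–Savage theorem is proved in Section 4. Section 5 contains the comparison with ANOVA.

## 2. Efficacy of distance components

### 2.1. DISCO statistics

Let $y_1,\dots,y_N\in\mathbb R^p$ be divided into samples $A_1,\dots,A_K$ of sizes $n_1,\dots,n_K$. The total, within-sample and between-sample dispersions are
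$$T_\alpha=\frac1{2N}\sum_{i,l}|y_i-y_l|^\alpha,\qquad W_\alpha=\sum_j\frac1{2n_j}\sum_{i,l\in A_j}|y_i-y_l|^\alpha,\qquad S_\alpha=T_\alpha-W_\alpha .$$
The DISCO test rejects for large $S_\alpha/W_\alpha$. Since $T_\alpha$ does not depend on the labels, its exact $p$-value $P_N$ is the proportion of relabelings for which $S_\alpha$ is at least the observed value.

We use the embedding of Schoenberg (1938). For $\alpha<2$ there is a constant $c=c(p,\alpha)>0$ such that $|x|^\alpha=c\int(1-\cos s^Tx)|s|^{-p-\alpha}ds$. Let $V(x)$ be the function
$$s\mapsto\sqrt c\,(e^{is^Tx}-1)|s|^{-(p+\alpha)/2}$$
in $L^2(\mathbb R^p;\mathbb C)$, regarded as a real Hilbert space. For $\alpha=2$ let $V(x)=\sqrt2\,x$. In both cases $V(0)=0$ and $\|V(x)-V(y)\|^2=2|x-y|^\alpha$. Hence
$$2S_\alpha=\sum_jn_j\|\bar V_j-\bar V\|^2, \tag{2.1}$$
where $\bar V_j$ and $\bar V$ are the sample means and the pooled mean of the $V(y_i)$. For signed measures $\nu,\nu'$ with total mass zero and finite $\alpha$th moments,
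$$\Big\langle\int V\,d\nu,\int V\,d\nu'\Big\rangle=-\iint|x-y|^\alpha\,d\nu(x)\,d\nu'(y). \tag{2.2}$$

### 2.2. The dispersion operator

Let $X,X'$ be independent with density $f$ and finite $\alpha$th moment, and put $D=X-X'$. Define
$$U_f(x)=E|x-X|^\alpha,\qquad \xi(f)=E|D|^\alpha .$$
Let $\mathcal K_f$ be the integral operator on $L^2(f)$ with kernel
$$U_f(x)+U_f(y)-|x-y|^\alpha-\xi(f)=\langle V(x)-EV(X),\,V(y)-EV(X)\rangle .$$
It is positive semidefinite, annihilates constants and has trace $\xi(f)$. Its largest eigenvalue $\lambda(f)$ is also that of the covariance operator of $V(X)$. If $E\phi(X)=0$ and $\alpha<2$, then
$$\langle\phi,\mathcal K_f\phi\rangle=\|E\phi(X)V(X)\|^2=c\int|\widehat{\phi f}(s)|^2|s|^{-p-\alpha}ds. \tag{2.3}$$
Thus for $\alpha<2$ the operator is injective on functions of mean zero.

Let $\mathcal D_\alpha$ be the class of densities with finite $\alpha$th moment and finite Fisher information, meaning that $\sqrt f$ has a weak gradient in $L^2$. For $p=1$ such densities are bounded and absolutely continuous, and they vanish at infinity. For $f\in\mathcal D_\alpha$ let $\psi=-\nabla f/f$, and define the $p\times p$ matrices
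$$I(f)=\big(\langle\psi_k,\psi_l\rangle\big),\qquad J(f)=\big(\langle\psi_k,\mathcal K_f\psi_l\rangle\big),\qquad e_\alpha(f)=\frac{J(f)}{\lambda(f)} .$$
We call $e_\alpha(f)$ the *efficacy* of DISCO. Clearly $e_\alpha(f)\le I(f)$ in the order of symmetric matrices. Both are multiplied by $b^{-2}$ when $X$ is replaced by $a+bX$.

**Proposition 1.** *Let $f\in\mathcal D_\alpha$.*

(i) *The function $U_f$ is continuously differentiable, and $\mathcal K_f\psi=\nabla U_f$.*

(ii) *If $f$ is bounded and $p+\alpha>2$, then $\operatorname{tr}J(f)=\alpha(p+\alpha-2)E|D|^{\alpha-2}$. If $p=\alpha=1$, then $J(f)=2\int f^2$.*

The proof is in the Appendix.

### 2.3. Slope of the permutation test

Suppose that sample $j$ has density $f(x-t\theta_j)$, where $n_j/N\to w_j>0$ and $\sum w_j\theta_j=0$. We say that a test with $p$-value $P_N$ has *local slope* $\kappa$ if, for every $\delta>0$ and all sufficiently small $t>0$, almost surely all limit points of
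$$-\frac{2\log P_N}{Nt^2},\qquad N\to\infty,$$
lie within $\delta$ of $\kappa$. The ratio of two local slopes is the local Bahadur efficiency. It is the limiting inverse ratio of the sample sizes needed to reach the same small $p$-value.

For $p=1$ we also consider the *DISCO score test*. Let $g$ be a positive continuous density with finite $\alpha$th moment and c.d.f. $G$. Replace the observation of pooled rank $i$ by $G^{-1}(i/(N+1))$, and apply DISCO to these scores. For continuous data the null distribution of the statistic does not depend on $f$. With $F$ the c.d.f. of $f$, put
$$r_\alpha(f;g)=\big\|E[\psi(X)\,V(G^{-1}(F(X)))]\big\|^2/\lambda(g). \tag{2.4}$$

**Proposition 2.** *Let $f\in\mathcal D_\alpha$.*

(i) *The DISCO test has local slope $\sum w_j\theta_j^Te_\alpha(f)\theta_j$.*

(ii) *If $p=1$, the DISCO score test has local slope $r_\alpha(f;g)\sum w_j\theta_j^2$.*

(iii) *No valid test of equal distributions has local slope greater than $\sum w_j\theta_j^TI(f)\theta_j$.*

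This is also proved in the Appendix. In view of (iii), we call DISCO *efficient at $f$* if $e_\alpha(f)=I(f)$.

## 3. The error distribution of index $\alpha$

By a solution of (1.2) we mean a density $f$ with finite $\alpha$th moment such that $f=Ce^{-U_f}$. By dominated convergence, $U_f$ is continuous and $U_f(x)/|x|^\alpha\to1$ as $|x|\to\infty$. Hence a solution is positive and bounded, and
$$\log f(x)\sim-|x|^\alpha,\qquad |x|\to\infty. \tag{3.1}$$
The gradient of $|x|^\alpha$ is locally integrable, so $U_f$ is continuously differentiable with $|\nabla U_f(x)|\le C'(1+|x|)$. Every solution therefore belongs to $\mathcal D_\alpha$ and has $\psi=\nabla U_f$.

### 3.1. Existence and uniqueness

**Theorem 1.** *For every $p\ge1$ and $0<\alpha\le2$, equation (1.2) has exactly one solution $\varphi_\alpha$ with mean zero. It is a nonincreasing function of $|x|$. Its translates are the only minimizers of*
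$$\mathcal L(f)=\tfrac12\xi(f)+\int f\log f$$
*among densities with finite $\alpha$th moment.*

**Proof.** *Step 1: A minimizer exists, and every minimizer is a solution.* Since $\xi(f)=\int U_ff$, any $f$ can be translated so that $E|X|^\alpha=U_f(0)\le\xi(f)$. Write $\mathrm{KL}$ for Kullback–Leibler divergence, and let $\rho$ be the density proportional to $\exp(-|x|^\alpha/4)$. After this translation,
$$\mathcal L(f)\ge\tfrac14\xi(f)+\mathrm{KL}(f\|\rho)-\text{const}.$$
A translated minimizing sequence thus has bounded $\alpha$th moments and bounded divergence from $\rho$, so a subsequence converges weakly to a density. Along it $\xi$ is lower semicontinuous. So is $\int f\log f$: up to a constant it equals the divergence from the density proportional to $\exp(-|x|^{\alpha/2})$, minus $E|X|^{\alpha/2}$, and this last moment converges. The limit is therefore a minimizer.

Let $f$ be any minimizer and let $\tilde f$ be the density proportional to $e^{-U_f}$. By (2.2), $\xi(\tilde f)\le2\int U_f\tilde f-\xi(f)$. Substitution gives $\mathcal L(\tilde f)\le\mathcal L(f)-\mathrm{KL}(f\|\tilde f)$, so $f=\tilde f$.

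*Step 2: Every solution is spherically symmetric.* We use moving planes in the integral form of Chen, Li and Ou (2006). Let $x^a$ be the reflection of $x$ in the plane $x_1=a$. On $\Pi_a=\{x_1>a\}$ define $v_a(x)=U_f(x)-U_f(x^a)$. Then
$$v_a(x)=\int_{\Pi_a}\big(|x-y^a|^\alpha-|x-y|^\alpha\big)\big(e^{v_a(y)}-1\big)f(y)\,dy. \tag{3.2}$$
We have $|x-y^a|^2=|x-y|^2+4(x_1-a)(y_1-a)$. So the first factor in (3.2) is positive and at most $b(x)b(y)$, where $b(x)=\{2(x_1-a)\}^{\alpha/2}$. Since $e^v-1\ge v$, the negative part of $v_a$ satisfies
$$v_a^-(x)\le b(x)\int_{\Pi_a}b\,v_a^-f .$$
Multiply by $bf$ and integrate over the open set $\Omega_a=\{x\in\Pi_a:v_a(x)<0\}$. It follows that
$$\Omega_a=\varnothing\qquad\text{or}\qquad\int_{\Omega_a}b^2f\ge1. \tag{3.3}$$
In particular $\Omega_a$ is empty for large $a$.

Let $a_0$ be the infimum of those $a$ such that $\Omega_{a'}$ is empty for all $a'\ge a$. It is finite, because $v_a\ge0$ implies $P(X_1>a)\le1/2$. By continuity $v_{a_0}\ge0$. If $v_{a_0}$ is not identically zero, it is positive on $\Pi_{a_0}$ by (3.2). The integral in (3.3) then tends to zero as $a\to a_0$, by dominated convergence, which contradicts the definition of $a_0$.

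Thus $f$ is symmetric about the plane $x_1=a_0$ and nonincreasing in $x_1$ beyond it. The plane contains the mean and its direction was arbitrary. So $f$ is a nonincreasing function of the distance from its mean.

*Step 3: Uniqueness when $p+\alpha\ge2$.* We combine a comparison of radial mass distributions, in the spirit of Kim and Yao (2012), with a contraction of scales. The Laplacian $\mu$ of $|x|^\alpha$ is $\alpha(p+\alpha-2)|x|^{\alpha-2}$, or $2\delta_0$ if $p=\alpha=1$. For a centered solution $f$, or a dilate of one, let $u_f(r)$ be the radial derivative of $U_f$. Let $B_r$ be the ball of radius $r$ and $\omega$ the area of the unit sphere. The divergence theorem gives
$$\omega r^{p-1}u_f(r)=\int_{B_r}\mu*f=\int(\mu*1_{B_r})\,f .$$
Convolutions of radially nonincreasing functions are radially nonincreasing. The two integrals therefore show that:

(a) $u_f(r)/r$ is positive and nonincreasing, with a finite limit at $0$;

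(b) if $|X|$ is stochastically smaller than $|\tilde X|$, their densities satisfy $u_f\ge u_{\tilde f}$.

The function $u$ belonging to $tX$ is $t^{\alpha-1}u_f(r/t)$, so (b) implies:

(c) $u_f(r)\ge t^{\alpha-1}u_f(r/t)$ for $t\ge1$.

By (c), $r^{1-\alpha}u_f(r)$ is nondecreasing. Its limit at infinity is $\alpha$, since $U_f(x)\sim|x|^\alpha$.

Let the densities of $X_1$ and $X_2$ be centered solutions, with radial derivatives $u_1$ and $u_2$. By the limits just found, $u_1\ge t^{-\alpha}u_2$ for some $t\ge1$. Then (c) gives
$$u_1(r)\ge t^{-1}u_2(r/t)\qquad\text{for all }r>0. \tag{3.4}$$

Now suppose that (3.4) holds for some $t\ge1$. By (1.2), its two sides are the negative radial derivatives of the log densities of $X_1$ and $tX_2$. The ratio of these densities is thus radially nonincreasing, and $|X_1|$ is stochastically smaller than $t|X_2|$. Put $s=t^{1-\alpha/2}\le t$. Applying (b) and then (a),
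$$u_1(r)\ge t^{\alpha-1}u_2(r/t)\ge t^{\alpha-2}s\,u_2(r/s)=s^{-1}u_2(r/s).$$
So (3.4) holds with $t^{1-\alpha/2}$ in place of $t$. Iteration drives $t$ to $1$ and gives $u_1\ge u_2$. By symmetry $u_1=u_2$, and the densities coincide.

*Step 4: Uniqueness when $p=1$ and $\alpha<1$.* Here we use the device of averaging over chords from Calvez, Carrillo and Hoffmann (2017). Let $g$ be a solution. Integrating $-g'=gU_g'$ over $(v,\infty)$ and using antisymmetry gives
$$g(v)=\alpha\iint_{y<v<z}(z-y)^{\alpha-1}g(y)g(z)\,dy\,dz. \tag{3.5}$$
Integration over $v$ shows that $\xi(g)=2/\alpha$.

Let $f$ be another solution, and let $Q$ be the increasing map that carries $g$ to $f$. By concavity, $\{Q(z)-Q(y)\}^\alpha\ge(z-y)^{\alpha-1}\int_y^z(Q')^\alpha$. With (3.5) this yields
$$\frac2\alpha=\xi(f)\ge\frac2\alpha\int(Q')^\alpha g .$$
Interchanging $f$ and $g$ gives $\int(Q')^{-\alpha}g\le1$ as well. Since $(Q')^\alpha+(Q')^{-\alpha}\ge2$, we must have $Q'=1$. $\square$

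### 3.2. Characterization by efficiency

**Theorem 2.** *Let $p\ge1$, $0<\alpha\le2$ and $f\in\mathcal D_\alpha$. The following statements are equivalent:*

(i) *DISCO of index $\alpha$ is efficient at $f$.*

(ii) *The density $f$ has the largest entropy among densities with the same value of $E|X-X'|^\alpha$.*

(iii) *$f(x)=b^{-p}\varphi_\alpha((x-a)/b)$ for some $a\in\mathbb R^p$ and $b>0$.*

*Moreover, $\lambda(\varphi_\alpha)=1$.*

**Proof.** Rescale $f$ so that $\xi(f)=\xi(\varphi_\alpha)$. Then $\mathcal L(f)-\mathcal L(\varphi_\alpha)$ is the entropy of $\varphi_\alpha$ minus that of $f$. Hence (ii) and (iii) are equivalent by Theorem 1.

Let $f=\varphi_\alpha$, and let $\phi$ be bounded with mean zero. The function $\varepsilon\mapsto\mathcal L((1+\varepsilon\phi)f)$ has a minimum at $0$. By (2.2) its second derivative there is $\langle\phi,\phi\rangle-\langle\phi,\mathcal K_f\phi\rangle$, so $\lambda(f)\le1$. On the other hand, Proposition 1 gives $\mathcal K_f\psi=\nabla U_f=\psi$. Therefore $\lambda(f)=1$ and $J(f)=I(f)$. By equivariance, (iii) implies (i).

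Conversely, assume (i) and write $\lambda=\lambda(f)$. The operator $\lambda-\mathcal K_f$ is positive semidefinite, and its quadratic form vanishes at each $\psi_k$. Hence $\lambda\psi=\mathcal K_f\psi=\nabla U_f$ almost everywhere on $\{f>0\}$. Since $\nabla f=0$ almost everywhere on $\{f=0\}$, the weak gradient of $fe^{U_f/\lambda}$ vanishes on $\mathbb R^p$. Thus $f=Ce^{-U_f/\lambda}$, and the density of $\lambda^{-1/\alpha}X$ solves (1.2). Theorem 1 gives (iii). $\square$

**Example 1.** For $\alpha=2$ and mean zero, $U_f(x)=|x|^2+\text{const}$, so $\varphi_2$ is spherical normal. For $p=\alpha=1$ we have $U_f'=2F-1$, and (1.2) integrates to $f=F(1-F)$. So $\varphi_1$ is the standard logistic density. At logistic errors the efficiency of DISCO of index $1$ relative to ANOVA is $\pi^2/9$.

### 3.3. Choosing the index

**Corollary 1.** *At the error density $\varphi_\alpha$, DISCO of index $\alpha$ has strictly larger local slope than DISCO of any other index, against every nonzero shift alternative.*

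**Proof.** Let $\beta\ne\alpha$. By (3.1), $\varphi_\alpha$ is not a location and scale transform of $\varphi_\beta$. By Theorem 2, $e_\beta(\varphi_\alpha)\ne I(\varphi_\alpha)=e_\alpha(\varphi_\alpha)$. Spherical symmetry makes these matrices multiples of the identity, and $e_\beta\le I$. $\square$

Thus no index dominates another. Each is the best choice for one error law, whose log density decays like $-|x|^\alpha$. This gives a precise form to the advice that heavier tails call for smaller indices.

## 4. DISCO tests based on scores

In this section $p=1$. We write $r_\alpha(f)=r_\alpha(f;\varphi_\alpha)$ for the efficacy of the DISCO score test with scores from $\varphi_\alpha$.

### 4.1. The Chernoff–Savage inequality

**Theorem 3.** *If $1\le\alpha\le2$, then*
$$r_\alpha(f)\ge e_\alpha(f)\qquad\text{for every }f\in\mathcal D_\alpha .$$
*Equality holds if and only if $f$ is a location and scale transform of $\varphi_\alpha$.*

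For $\alpha=2$ this is the inequality of Chernoff and Savage, which Gastwirth and Wolff (1968) derived from Jensen's inequality. For general $\alpha$ we apply Jensen's inequality to two different measures on pairs of points. Equation (1.2) then allows the two bounds to be combined without loss.

**Proof.** Let $g=\varphi_\alpha$, with c.d.f. $G$, score function $\chi=-g'/g=U_g'$ and information $I_0=I(g)$. Because $\alpha\ge1$, the odd function $\chi$ has a positive continuous derivative. Let $Y$ have density $g$ and put $X=Q(Y)$, where $Q=F^{-1}\circ G$. Write $J=J(f)$ and $\lambda=\lambda(f)$, and define
$$L=E[\chi(Y)\psi(X)],\qquad B=E[\chi(Y)U_f'(X)].$$
We have $f(Q(v))=E[\psi(X);Y>v]=-E[\psi(X);Y\le v]$. Since $\chi(Y)=\int_0^Y\chi'$, Fubini's theorem gives
$$L=\int\chi'(v)\,\tau(v)\,g(v)\,dv,\qquad\text{where }\tau=\frac{f\circ Q}{g}. \tag{4.1}$$
We shall show that $B>0$ and
$$e_\alpha(f)\ \le\ \frac{I_0J^2}{B^2}\ \le\ \frac{L^2}{I_0}\ \le\ r_\alpha(f). \tag{4.2}$$

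By Proposition 1 and the Cauchy–Schwarz inequality,
$$B^2\le I_0\langle\mathcal K_f\psi,\mathcal K_f\psi\rangle\le I_0\lambda J, \tag{4.3}$$
which gives the first inequality in (4.2). Since $\lambda(g)=1$, we have $r_\alpha(f)=\langle\psi\circ Q,\mathcal K_g(\psi\circ Q)\rangle$ in $L^2(g)$. The operator $\mathcal K_g$ is positive semidefinite and $\mathcal K_g\chi=\chi$. Projecting $\psi\circ Q$ on $\chi$ gives the third inequality.

It remains to prove that $B>0$ and $J/B\le L/I_0$. If $\alpha=1$, then $U_f'(X)=2F(X)-1=\chi(Y)$, so $B=I_0$. Also $\chi'=2g$, so $L=2\int f^2=J$. In this case there is equality.

Let $1<\alpha\le2$, and put $\beta=\alpha-1$ and $\gamma=2-\alpha$, so that $\beta+\gamma=1$. On $\{y<z\}$ define the positive measures
$$dm_1=\frac{2\alpha\beta}{I_0}(z-y)^{-\gamma}g(y)g(z)\,dy\,dz,$$
$$dm_2=\frac{\alpha}{I_0}(z-y)^{\beta}\{\chi(z)-\chi(y)\}g(y)g(z)\,dy\,dz,$$
and let $R=\{Q(z)-Q(y)\}/(z-y)$. Proposition 1(ii), and symmetrization in the formula $U_f'(x)=\alpha E[\operatorname{sgn}(x-X)|x-X|^\beta]$, give
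$$J=I_0\int R^{-\gamma}dm_1,\qquad B=I_0\int R^{\beta}dm_2>0 .$$
When $f=g$ we have $R=1$ and $J=B=I_0$. Hence $m_1$ and $m_2$ are probability measures.

The integral $\int_y^zdv/\tau(v)$ is the length of the part of $(Q(y),Q(z))$ on which $f>0$, so it is at most $Q(z)-Q(y)$. By the inequality between harmonic and arithmetic means,
$$\frac1R\le\bar\tau,\qquad\text{where }\bar\tau(y,z)=\frac1{z-y}\int_y^z\tau(v)\,dv.$$
Put $a_i=\int\bar\tau\,dm_i$. Jensen's inequality gives $J\le I_0a_1^\gamma$ and $B\ge I_0a_2^{-\beta}$. Consequently
$$\frac JB\le a_1^\gamma a_2^\beta\le\gamma a_1+\beta a_2, \tag{4.4}$$
where $a_1$ is omitted if $\gamma=0$.

By Tonelli's theorem, $I_0(\gamma a_1+\beta a_2)=\int\tau(v)H(v)\,dv$, where
$$H(v)=\alpha\beta\iint_{y<v<z}\Big\{\frac{2\gamma}{z-y}+\chi(z)-\chi(y)\Big\}\Psi(y,z)\,dy\,dz$$
and $\Psi(y,z)=(z-y)^{-\gamma}g(y)g(z)$. Because $g'=-\chi g$, the integrand is exactly $\partial_y\Psi-\partial_z\Psi$. Both derivatives are integrable on the quadrant, since $\gamma<1$. Therefore
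$$H(v)=\alpha\beta\Big\{\int_v^\infty\Psi(v,z)\,dz+\int_{-\infty}^v\Psi(y,v)\,dy\Big\}=g(v)U_g''(v)=g(v)\chi'(v).$$
By (4.1), the right side of (4.4) equals $L/I_0$. This proves (4.2).

Suppose that $r_\alpha(f)=e_\alpha(f)$. Then both inequalities in (4.3) are equalities. If $\alpha=2$, the first makes $X$ an affine function of $Y$. If $\alpha<2$, the second implies $\mathcal K_f(\lambda-\mathcal K_f)\psi=0$, and (2.3) gives $\mathcal K_f\psi=\lambda\psi$. So DISCO is efficient at $f$, and Theorem 2 applies. Conversely, at a transform of $\varphi_\alpha$ both efficacies equal $I(f)$. $\square$

**Example 2 (Index one).** For $\alpha=1$ the scores are logistic, and the score statistic is a version of the $K$-sample Anderson–Darling statistic of Scholz and Stephens (1987). The chain (4.2) becomes
$$e_1(f)\ \le\ 12\Big(\int f^2\Big)^2\ \le\ 2\int\frac{f^3}{F(1-F)} .$$
The middle term is the efficacy of the Kruskal–Wallis test. Against shifts, the univariate energy test is therefore less efficient than the Anderson–Darling test at every nonlogistic density in $\mathcal D_1$.

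### 4.2. Indices below one

The range of indices in Theorem 3 is sharp, and changing the scores does not enlarge it.

**Theorem 4.** *If $0<\alpha<1$, then $\inf_{f\in\mathcal D_\alpha}r_\alpha(f;g)/e_\alpha(f)=0$ for every score density $g$.*

**Proof.** Fix a compactly supported $f_0\in\mathcal D_\alpha$, with c.d.f. $F_0$, that equals $1/2$ on $[0,1]$. Cut its graph at the points $k/M$, $0<k<M$, and move the pieces apart to leave gaps of length $1/M$. Within distance $\delta<1/(4M)$ of each new jump, replace the jump by a monotone transition with a smooth square root and the same mass. The resulting density $f$ belongs to $\mathcal D_\alpha$.

The vector in (2.4) is $-\int V(G^{-1}(F(x)))f'(x)\,dx$. The part of this integral outside the transitions equals the whole integral for $f_0$. On the two transitions bordering the $k$th gap, $f'$ integrates to $-1/2$ and $1/2$, while $F$ stays within $\delta$ of $F_0(k/M)$. Their contributions cancel as $\delta\to0$. Hence $r_\alpha(f;g)\to r_\alpha(f_0;g)$ for each fixed $M$.

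By (2.3) and Plancherel's theorem, $J(f)$ is a positive constant times
$$\iint\{f(x)-f(y)\}^2|x-y|^{\alpha-2}dx\,dy .$$
Each gap, paired with an adjacent piece, contributes at least a constant times $M^{-\alpha}$. The supports are uniformly bounded, so $\lambda(f)\le\xi(f)$ is bounded. Thus $e_\alpha(f)\ge c'M^{1-\alpha}$ with $c'>0$ independent of $M\ge2$ and $\delta$. Let $\delta\to0$ and then $M\to\infty$. $\square$

## 5. Comparison with analysis of variance

Let $f\in\mathcal D_2$, and let $\sigma^2$ be the largest eigenvalue of its covariance matrix. Then $e_2(f)$ is $\sigma^{-2}$ times the identity. For $p=1$ this is the efficacy of ANOVA. The next result, of Hodges–Lehmann type, bounds the loss from using a smaller index.

**Theorem 5.** *Let $0<\alpha<2$ and $f\in\mathcal D_2$.*

(i) *In every dimension, $e_\alpha(f)\ge\dfrac{\alpha}{p(4-\alpha)}\,e_2(f)$. For fixed $\alpha$ the order $1/p$ cannot be improved, even for spherical densities.*

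(ii) *If $p=1$, then $e_1(f)\ge\frac58\,e_2(f)$.*

**Proof.** Take $\sigma=1$ and $EX=0$. Then $|\hat f(s)|^2=E\cos s^TD\ge(1-|s|^2)_+$. For a unit vector $\theta$, formula (2.3) gives
$$\theta^TJ\theta\ge\frac{c\omega}p\int_0^1r^{1-\alpha}(1-r^2)\,dr=\frac{2c\omega}{p(2-\alpha)(4-\alpha)} .$$
Also
$$\lambda\le\xi=c\int\big(1-|\hat f(s)|^2\big)|s|^{-p-\alpha}ds\le\frac{2c\omega}{\alpha(2-\alpha)} .$$
Division proves the inequality in (i).

For its sharpness, let $Z$ be standard normal in $\mathbb R^p$. Take $f=(f_1+f_2)/2$, where $f_1$ and $f_2$ are the densities of $Z$ and $2Z$. Here $\sigma^2=5/2$. By Proposition 1, $J$ is a multiple of the identity of order $p^{\alpha/2-1}$. The function $\phi=(f_1-f_2)/(f_1+f_2)$ has mean zero and $|\phi|\le1$, so (2.2) gives
$$\lambda\ge\tfrac14\big(2\cdot5^{\alpha/2}-2^{\alpha/2}-8^{\alpha/2}\big)E|Z|^\alpha .$$
The right side is positive by strict concavity, and has order $p^{\alpha/2}$. Thus $e_\alpha(f)=O(1/p)$.

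For (ii), again take $\sigma=1$ and $EX=0$, and put $m=E|X|$. When $\alpha=1$, the vectors $V(x)$ and $V(y)$ are orthogonal if $xy\le0$. The second moment operator of $V(X)$ therefore splits into two orthogonal parts, each of trace $2EX^{\pm}=m$. It dominates the covariance operator, so $\lambda\le m$.

Let $h(x)=\frac12+\frac14m|x|-\frac14m^2x^2$. Then $Eh(X)=1/2$ and $\int h_+^2=4/(5m)$. The Cauchy–Schwarz inequality gives $\int f^2\ge5m/16$. Hence $e_1=2\int f^2/\lambda\ge5/8$. $\square$

**Remark 1.** We do not claim that $5/8$ is the best constant. By Example 2 and the sharpness of the Hodges–Lehmann bound, the best constant is at most $0.864$.

## 6. Summary

Each DISCO index has its own analogue of the normal distribution. In every dimension, the solution of (1.2) maximizes entropy for a given dispersion. Up to location and scale, it is the only error law at which the DISCO test attains the Fisher information bound. For a univariate response and $1\le\alpha\le2$, scores from this law improve the test at every other error law, and the improvement can fail by an arbitrary factor when $\alpha<1$.

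These comparisons concern local Bahadur efficiency against shifts. They do not order power functions at a fixed significance level. Theorem 3 is univariate, and we leave open whether a version of it holds for multivariate ranks with reference distribution $\varphi_\alpha$.

## Appendix

### A.1. Proof of Proposition 1

Put $m(h)=EV(X+h)$ and $f_t=f(\cdot-t\theta)$. As $t\to0$, we have $(\sqrt{f_t}-\sqrt f)/t\to\frac12\theta^T\psi\sqrt f$ in $L^2(dx)$. Also $V\sqrt{f_t}\to V\sqrt f$ in $L^2(dx)$, since there is local convergence in measure and the norms converge. Factoring $f_t-f$ as a difference of squares gives
$$\{m(t\theta)-m(0)\}/t\to E[\theta^T\psi(X)\,V(X)] .$$
By (2.2),
$$\|m(h)-m(0)\|^2=2\{E|D+h|^\alpha-E|D|^\alpha\},$$
$$\langle m(h)-m(0),V(x)-m(0)\rangle=U_f(x)-U_f(x-h)+\tfrac12\|m(h)-m(0)\|^2 .$$
Set $h=t\theta$ in the second identity, divide by $t$ and let $t\to0$. The derivative of $U_f$ in direction $\theta$ is then $\mathcal K_f(\theta^T\psi)(x)$, which is continuous in $x$. This proves (i).

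The first identity gives $\theta^TJ\theta=\lim2t^{-2}\{E|D+t\theta|^\alpha-E|D|^\alpha\}$. Under the assumptions of (ii), $D$ has a bounded continuous density. The even function $h\mapsto E|D+h|^\alpha$ is then twice continuously differentiable, and $J$ is its Hessian at zero. Taking the Laplacian proves (ii). $\square$

### A.2. Proof of Proposition 2

Let $f_j=f(\cdot-t\theta_j)$ and $\bar f=\sum w_jf_j$, with c.d.f. $\bar F$ when $p=1$. Let $h_t$ be the identity in case (i) and $G^{-1}\circ\bar F$ in case (ii). Let $\nu_t$ be the image of $\bar f$ under $h_t$, and let $y_1,\dots,y_N$ be the observations or the scores. Almost surely their empirical distribution converges to $\nu_t$, weakly and with $\alpha$th moments. Likewise $\nu_t\to\nu_0$ as $t\to0$. Write $\lambda=\lambda(\nu_0)$.

For a Hilbert space valued function $v$, define the seminorm
$$Z(v)=\Big\{\sum_j\frac{n_j}N\|\bar v_j-\bar v\|^2\Big\}^{1/2},$$
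where the means are those of the $v(y_i)$. By (2.1), $Z(V)^2=2S_\alpha/N$.

*The observed statistic.* Almost surely $Z(V)\to z_t$, where
$$z_t^2=\sum_jw_j\Big\|\int V(h_t)(f_j-\bar f)\Big\|^2 .$$
In case (i) this is the law of large numbers. In case (ii) it follows from the Glivenko–Cantelli theorem when $G^{-1}$ is truncated at $\pm M$. The pooled mean square error in $V$ caused by truncation is nonrandom, and its limit tends to zero as $M\to\infty$.

The functions $(\sqrt{f_j}+\sqrt{f_l})/\sqrt{\bar f}$ are uniformly bounded and tend to $2$ in $f$-probability as $t\to0$. Factoring each $f_j-f_l$ as in Section A.1 gives
$$\frac{f_j-\bar f}{t\sqrt{\bar f}}\to\theta_j^T\psi\sqrt f\qquad\text{in }L^2(dx). \tag{A.1}$$
Also $V(h_t)\sqrt{\bar f}\to V(h_0)\sqrt f$ in $L^2(dx)$, because there is local convergence in measure on $\{f>0\}$ and the norms converge. Hence
$$z_t^2/t^2\to\sum_jw_j\big\|E[\theta_j^T\psi(X)\,V(h_0(X))]\big\|^2 . \tag{A.2}$$

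Let $P^*$ denote probability under random relabeling. By (A.2) and monotonicity of tail probabilities, (i) and (ii) follow once we show, for each $u>0$, that
$$-\frac2{Nt^2}\log P^*\{Z(V)\ge tu\}\to\frac{u^2}\lambda . \tag{A.3}$$
Here, as in the definition of local slope, limit points are taken as $N\to\infty$ and then $t\to0$.

*A finite approximation.* Given $\varepsilon>0$, partition $\mathbb R^p$ into finitely many cells with positive $\nu_0$-measure and null boundaries, so that the conditional mean $V_0$ of $V$ given the cell satisfies $\int\|V-V_0\|^2d\nu_0<\varepsilon^4$. The largest covariance eigenvalue $\lambda_0$ of $V_0$ under $\nu_0$ lies in $[\lambda-\varepsilon^4,\lambda]$.

The statistic $Z(V_0)$ depends only on the contingency table of labels by cells. There are polynomially many tables with the given margins. By Stirling's formula, a table with mutual information $\mathcal I$ has probability $\exp\{-N\mathcal I+O(\log N)\}$. Write a table with the limiting margins as $w_jq_k(1+\eta_{jk})$, where the $q_k$ are the cell probabilities under $\nu_t$. As $t\to0$ and $\eta\to0$,
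$$2\mathcal I=(1+o(1))\sum_{j,k}w_jq_k\eta_{jk}^2,\qquad Z(V_0)^2\le(\lambda_0+o(1))\sum_{j,k}w_jq_k\eta_{jk}^2 .$$
The second bound is attained when $\eta_{jk}$ is the product of a contrast in $j$ and a leading eigenfunction in $k$. Small $\mathcal I$ forces small $\eta$, and every positive table with the limiting margins is a limit of attainable tables. Thus (A.3) holds for $V_0$, with $\lambda_0$ in place of $\lambda$.

*The remainder.* Put $v=V-V_0$ and $v_i=v(y_i)$. For small $t$, eventually $\sum\|v_i-\bar v\|^2\le N\varepsilon^4$. Draw labels $\ell_i$ independently with probabilities $n_j/N$, and let
$$\tilde Z^2=\sum_j\frac1{Nn_j}\Big\|\sum_i1\{\ell_i=j\}(v_i-\bar v)\Big\|^2 .$$
Then $E\tilde Z^2=O(1/N)$. Changing $\ell_i$ changes $\tilde Z$ by at most a constant times $\|v_i-\bar v\|/N$. The label counts equal $n_1,\dots,n_K$ with probability at least $(N+1)^{-K}$, and conditionally on this event $\tilde Z$ has the permutation distribution of $Z(v)$. The bounded differences inequality [McDiarmid (1989)] now gives, for large $N$,
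$$\rho_N:=P^*\{Z(v)\ge\varepsilon tu\}\le(N+1)^K\exp(-c_1Nt^2u^2/\varepsilon^2),$$
where $c_1>0$ depends only on the $w_j$. By the triangle inequality,
$$P^*\{Z(V_0)\ge(1+\varepsilon)tu\}-\rho_N\le P^*\{Z(V)\ge tu\}\le P^*\{Z(V_0)\ge(1-\varepsilon)tu\}+\rho_N .$$
For small $\varepsilon$, $\rho_N$ is exponentially smaller than the probabilities involving $V_0$. Letting $\varepsilon\to0$ proves (A.3).

*The information bound.* We use the Bahadur–Raghavachari inequality [Raghavachari (1970)]. If $P_N$ is a valid $p$-value when all samples have density $\bar f$, then under the alternative, almost surely,
$$\limsup\,(-N^{-1}\log P_N)\le\sum_jw_j\mathrm{KL}(f_j\|\bar f).$$
The functions $\eta_j=f_j/\bar f-1$ are uniformly bounded and tend to zero in $f$-probability. Moreover $\mathrm{KL}(f_j\|\bar f)=\int\{(1+\eta_j)\log(1+\eta_j)-\eta_j\}\bar f$. By (A.1), $2\,\mathrm{KL}(f_j\|\bar f)/t^2\to\theta_j^TI(f)\theta_j$. This proves (iii). $\square$

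## References

Baringhaus, L. and Franz, C. (2010). Rigid motion invariant two-sample tests. *Statist. Sinica* **20** 1333–1361.

Calvez, V., Carrillo, J. A. and Hoffmann, F. (2017). The geometry of diffusing and self-attracting particles in a one-dimensional fair-competition regime. *Lecture Notes in Math.* **2186** 1–71. Springer.

Carrillo, J. A., Delgadino, M. G., Dolbeault, J., Frank, R. L. and Hoffmann, F. (2019). Reverse Hardy–Littlewood–Sobolev inequalities. *J. Math. Pures Appl.* **132** 133–165.

Carrillo, J. A., Hittmeir, S., Volzone, B. and Yao, Y. (2019). Nonlinear aggregation-diffusion equations: Radial symmetry and long time asymptotics. *Invent. Math.* **218** 889–977.

Chen, W., Li, C. and Ou, B. (2006). Classification of solutions for an integral equation. *Comm. Pure Appl. Math.* **59** 330–343.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29** 972–994.

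Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.* **118** 192–207.

Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* **39** 2128–2130.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27** 324–335.

Kim, I. and Yao, Y. (2012). The Patlak–Keller–Segel model and its variations: Properties of solutions via maximum principle. *SIAM J. Math. Anal.* **44** 568–602.

Lanz, F. and Lenzmann, E. (2025). Existence and uniqueness for the fractional Gelfand equation in $\mathbb R$. Preprint.

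McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* **128** 153–179.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

Nikitin, Ya. (1995). *Asymptotic Efficiency of Nonparametric Tests*. Cambridge Univ. Press.

Raghavachari, M. (1970). On a theorem of Bahadur on the rate of convergence of test statistics. *Ann. Math. Statist.* **41** 1695–1699.

Rizzo, M. L. and Székely, G. J. (2010). DISCO analysis: A nonparametric extension of analysis of variance. *Ann. Appl. Stat.* **4** 1034–1055.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* **44** 522–536.

Scholz, F. W. and Stephens, M. A. (1987). $K$-sample Anderson–Darling tests. *J. Amer. Statist. Assoc.* **82** 918–924.
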